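\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hF}{\widehat{\mathcal{F}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\nn}[1]{\|#1\|_\circ}

\title{A Layered Doubly Stochastic Gradient Algorithm:\\ Empirical Risk Minimization in Time Governed by Numerical Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

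\begin{abstract}
The accelerated doubly stochastic method of Shen, Qian, Mu and Zhang solves regularized empirical risk minimization with $n$ samples, $d$ features and condition number $\kappa$ in $O(d(n+\sqrt{n\kappa})\log(1/\epsilon))$ operations. We show that, up to polylogarithmic factors, the $n$ under the square root can be replaced by a parameter $\sigma$ of the data matrix. This parameter is at most the numerical sparsity $\max_i\|a_i\|_1^2/\|a_i\|_2^2$ of the samples, and it can be as small as $\tO(1/d)$ on fully dense data. The result covers all smooth convex losses and all strongly convex regularizers with a cheap proximal map. On dense, numerically sparse data it improves the known bounds even for ridge regression.
\end{abstract}

\section{Introduction}
We study Empirical Risk Minimization (ERM) with linear predictors,
\begin{equation}\label{eq:erm}
\min_{x\in\R^d}F^P(x)=F(x)+P(x),\qquad F(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top x).
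\end{equation}
The losses $\phi_i$ are convex and $1$-smooth, $L=\max_i\|a_i\|^2$, the regularizer $P$ is $\mu$-strongly convex, and $\kappa=L/\mu$.

Variance reduction solves \eqref{eq:erm} in $O(d(n+\kappa)\log(1/\epsilon))$ operations, whether one samples data points \cite{svrg} or both data points and coordinates \cite{mrbcd}. Acceleration lowers this to $O(d(n+\sqrt{n\kappa})\log(1/\epsilon))$ \cite{spdc,katyusha}. The main theorem of Shen et al.\ \cite{adsg} gives that bound for a doubly stochastic method, ADSG. For unstructured components in high dimension, order $\sqrt{n\kappa}$ gradient evaluations are necessary \cite{ws}.

For least squares, two lines of work go further. Agarwal et al.\ \cite{agarwal} sample rows by leverage scores and replace $\sqrt{n\kappa}$ by $\sqrt{d\kappa}$. Their extension to ERM requires strongly convex losses, and they ask about more general ones. Gupta and Sidford \cite{gupta}, Carmon et al.\ \cite{carmon} and Braverman et al.\ \cite{braverman} sample entries. This helps when the \emph{numerical sparsity}
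\[
\nu=\max_i\|a_i\|_1^2/L\in[1,d]
\]
is small. Table~\ref{tab} shows that the first line does not gain from small $\nu$, while the second still pays a power of $n$.

\begin{table}[h]
\centering\small
\caption{Operation counts on dense data with $n\ge d$ and rows of comparable norms. Logarithmic factors are omitted.}\label{tab}
\begin{tabular}{|l|l|l|}\hline
Method & Problem & Operations\\\hline
SVRG, MRBCD \cite{svrg,mrbcd} & smooth convex losses & $nd+d\kappa$\\
SPDC, Katyusha, ADSG \cite{spdc,katyusha,adsg} & smooth convex losses & $nd+d\sqrt{n\kappa}$\\
Agarwal et al.\ \cite{agarwal} & least squares & $nd+d\sqrt{d\kappa}$\\
Gupta and Sidford \cite{gupta} & least squares & $nd+(nd)^{2/3}\nu^{1/6}\sqrt{\kappa}$\\
Carmon et al.\ \cite{carmon} & least squares, balanced columns & $nd+\sqrt{nd\,\nu\kappa}$\\
\textbf{This paper} & smooth convex losses & $nd+d\sqrt{\sigma\kappa}$, with $\sigma\le\nu$\\\hline
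\end{tabular}
\end{table}

We give a Layered Doubly Stochastic Gradient method (LDSG) that samples both rows and entries. The contributions are the following.
\begin{enumerate}
\item LDSG solves \eqref{eq:erm} in $\tO(d(n+\sqrt{\sigma\kappa})\log(1/\epsilon))$ operations, where $\sigma\le\nu$ is defined in \eqref{eq:sigma}. The term that depends on $\kappa$ is smaller than that of ADSG by the factor $\sqrt{n/\sigma}$. The losses need not be strongly convex, and $P$ need not be separable.
\item For least squares, this term is smaller than that of \cite{agarwal} by at least $\sqrt{d/\nu}$, and smaller than that of \cite{carmon} by at least $\sqrt{n/d}$. No condition on the columns is needed. When the columns are balanced, $\sigma$ can be far below $\nu$.
\item The same gain holds for general convex regularizers and for non-smooth losses.
\end{enumerate}
The improvement concerns total arithmetic cost for linear predictors, the setting in which \cite{adsg} derives its overall complexity. When $n<\sigma$, ADSG remains preferable. Like the bound of \cite{adsg}, ours contains the term $nd$, so methods that work only with the nonzero entries can be faster on very sparse matrices. For very large $\kappa$, direct least-squares solvers \cite{cw} and interior point methods can also be faster. The latter take $\tO(nd+d^{2.5})$ time for linear programs \cite{bll} and $\tO(nd+d^6\sqrt n)$ time for ERM given by barriers \cite{liu}.

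\section{Preliminary}
\subsection{Notation \& Assumptions}
Let $A\neq0$ be the matrix with rows $a_i^\top$, and let $p=\min\{n,d\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Any $L$-smooth component $\phi_i(a_i^\top x)$ can be brought to our normalization by rescaling $a_i$. The condition number of \cite{adsg} lies between $\kappa$ and $2\kappa$. We assume $\kappa\ge1$, decreasing $\mu$ if necessary.

The function $P$ is proper and closed. We count operations on real numbers, including rounding and random draws. Evaluating $\phi_i$ or $\phi_i'$ costs $O(1)$. Evaluating $P$ or $\prox_{\gamma P}(y)=\arg\min_x\gamma P(x)+\frac12\|x-y\|^2$ costs $O(d)$. We write $x_*$ for the minimizer and put
\[
\gap(x)=F^P(x)-F^P(x_*),\qquad D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .
\]
Let $\Lambda=\lceil C_0\log(2nd\kappa)\rceil$, where $C_0$ is a sufficiently large absolute constant. The notation $\tO$ hides a fixed power of $\Lambda$.

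We use two inequalities from \cite{tropp}.
\begin{itemize}
\item \emph{Bernstein.} Let an $n\times d$ matrix have independent centered entries bounded by $t$, whose variances sum to at most $v$ in each row and each column. Its norm exceeds $u$ with probability at most $(n+d)\exp(-u^2/(2v+2tu/3))$.
\item \emph{Chernoff.} Suppose that independent positive semidefinite $d\times d$ matrices, and the mean of their sum, all have norm at most $v$. The norm of the sum exceeds $\Lambda v$ with probability at most $d(e/\Lambda)^\Lambda$.
\end{itemize}

\subsection{Entrywise Sampling}
For $t>0$ define
\[
\row(t)=\max_i\sum_k\min\{1,|A_{ik}|/t\},\qquad \col(t)=\max_k\sum_i\min\{1,|A_{ik}|/t\},
\]
which are soft counts of the entries of size at least $t$. Our parameter is
\begin{equation}\label{eq:sigma}
\sigma=\frac1L\,\sup_{t>0}\;t^2\,\row(t)^2\max\Big\{\frac{\row(t)}d,\frac{\col(t)}n\Big\}.
\end{equation}

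\begin{proposition}\label{prop:sigma}
\textup{(i)} Always $\sigma\le\nu\le d$.
\textup{(ii)} If at most a fraction $\rho$ of each row and each column is nonzero, then $\sigma\le\rho\nu$.
\textup{(iii)} If $\sum_k|A_{ik}|^{2/3}\le\alpha^{2/3}$ for all $i$ and $\frac dn\sum_i|A_{ik}|^{2/3}\le\alpha^{2/3}$ for all $k$, then $\sigma L\le\alpha^2/d$.
\end{proposition}
\begin{proof}
We have $t\,\row(t)\le\max_i\|a_i\|_1$. The maximum in \eqref{eq:sigma} is at most $1$, and at most $\rho$ in case (ii). In case (iii), $\min\{1,u\}\le u^{2/3}$ bounds both $\row(t)$ and $\frac dn\col(t)$ by $(\alpha/t)^{2/3}$.
\end{proof}

Let $t_0=\max_i\|a_i\|_1$ and $t_k=2^{-k}t_0$ for $0\le k\le k_*=\lceil\log_2(n^2d)\rceil$. Taking $t=\max|A_{ik}|\in[t_0/d,t_0]$ in \eqref{eq:sigma} gives
\begin{equation}\label{eq:t0}
\sigma L\ge t_0^2/n .
\end{equation}
The expression under the supremum decreases for $t>t_0$, and is at most $t_0^2/n$ for $t<t_{k_*}$. On $[t_k,2t_k]$ it is at most four times its value at $t_k$. So a number in $[\sigma,4\sigma]$ can be computed in time $\tO(nd)$. It may replace $\sigma$ everywhere below.

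Fix the parameters
\begin{gather*}
\theta=\Lambda^{-8}\min\{1,(\sigma\kappa)^{-1/2}\},\qquad J=\Big\lfloor\log_2\frac1{\Lambda^2\theta}\Big\rfloor,\qquad T=\lceil\Lambda^2/\theta\rceil,\qquad K=\lceil\log_4 8\kappa\rceil,\\
S=\Lambda^2\sqrt{\sigma L},\qquad \gamma=\theta/\mu,\qquad \eta=\Lambda^{-6},\qquad M=\Lambda^{-9},\qquad b=\Lambda^5d .
\end{gather*}
Then $\theta2^J\le\Lambda^{-2}$ and $T2^{-J}\le4\Lambda^4$. By the choice of $C_0$, $\Lambda$ exceeds any required constant multiple of $J+K+\log(2nd)$. We use this without further comment.

The next lemma splits $A$ into \emph{layers}, so that the denser layers have smaller norm. It applies the sampling rule of \cite{ahk} (see also \cite{am}) at all scales. Define the norm
\[
\nn{B}^2=\tfrac1n\|B\|^2+\tfrac1d\max_i\|B_{i:}\|^2 .
\]

\begin{lemma}\label{lem:layers}
In time $\tO(nd)$ one can write $A=A_0+\dots+A_J$ so that, with probability at least $0.99$,
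\textup{(a)} $\nn{A_j}\le2^{-j}S$ for all $j$, and
\textup{(b)} for $j<J$, each row of $A_j$ has at most $\Lambda^22^jd/p$ nonzero entries.
\end{lemma}
\begin{proof}
For $t\le t_0$ form $\tilde A_t$ as follows. Keep each entry with $|A_{ik}|\ge t$. Replace each other entry, independently, by $t\,\mathrm{sign}(A_{ik})$ with probability $|A_{ik}|/t$ and by $0$ otherwise. The errors are centered, are bounded by $t$, and have variance at most $t^2\min\{1,|A_{ik}|/t\}$.

Since $\row(t)\ge1$, the Bernstein and scalar Chernoff bounds give the following with probability $0.99$, simultaneously for all $t=t_k$. The norm $\|A-\tilde A_t\|$ is at most $\Lambda t\sqrt{\row(t)+\col(t)}$, and each row of $\tilde A_t$ has at most $\Lambda\row(t)$ nonzero entries. Each row of $A-\tilde A_t$ then has squared norm at most $(\Lambda+1)t^2\row(t)$. Hence
\[
\nn{A-\tilde A_t}\le2\Lambda\beta(t),\qquad \beta(t):=t\sqrt{\row(t)/p+\col(t)/n}.
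\]
Also $\beta(2t)\le2\beta(t)$. The square of $\|A\|$ is at most the product of the largest absolute row and column sums, so $\nn A\le\beta(t_0)$.

Put $w(t)=1+p\,\row(t)/d$. We claim that $w(t)\beta(t)\le4\sqrt{\sigma L}$ for $t\le t_0$. The product is at most
\[
t\sqrt{\col/n}+\tfrac pd\,t\,\row\sqrt{\col/n}+\sqrt{p/d}\;t\,\row\sqrt{\row/d}+t\sqrt{\row/p}.
\]
The first three terms are each at most $\sqrt{\sigma L}$ by \eqref{eq:sigma}, and so is the fourth if $p=d$. If $p=n$, the fourth is at most $t\,\row/\sqrt n\le t_0/\sqrt n$, and \eqref{eq:t0} applies.

Now $A$ is the sum of the following pieces: $\tilde A_{t_0}$, with weight $w(t_0)$; each $\tilde A_{t_k}-\tilde A_{t_{k-1}}$, with weight $w(t_k)$; and $A-\tilde A_{t_{k_*}}$, with weight $1+p$. A piece of weight $w$ has at most $2\Lambda wd/p$ nonzero entries per row, and its $\circ$-norm is $O(\Lambda\sqrt{\sigma L}/w)$. For the last piece this follows from the trivial bound $\sqrt{2d}\,t_{k_*}$ and \eqref{eq:t0}. Add each piece to the layer $\min\{J,\lfloor\log_2w\rfloor\}$. There are $O(\log 2nd)$ pieces, so (a) and (b) follow.
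\end{proof}

\subsection{Momentum and Lazy Updates}
LDSG borrows several devices. Gradients are evaluated at an averaged point and then extrapolated, as in \cite{lanzhou}. The correction step is Tseng's \cite{tseng}, combined with the randomly refreshed negative momentum of \cite{katyusha,alacaoglu}. Evaluating different terms at different frequencies is the idea of gradient sliding \cite{lan}.

Updating a row only after its prediction has moved, and finding such rows by sketching, is standard in robust interior point methods \cite{blss,liu}. Grouping rows by age is the logarithmic method \cite{bs}. In an interior point method the central path limits how far the predictions move. Here we limit their movement by adding sampled damping terms.

\subsection{Reduction}\label{sec:red}
It suffices to design a procedure, called a \emph{round}, for losses with
\begin{equation}\label{eq:curv}
4^{-K}\le\phi_i''\le2\quad\text{a.e.}
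\end{equation}
Given $x_0\in\mathrm{dom}\,P$, a round must return with probability at least $3/4$ a point whose gap is at most $\gap(x_0)/8$.

Indeed, for general losses add $\frac124^{-K}(s-a_i^\top x_0)^2$ to $\phi_i(s)$. The new objective dominates $F^P$ and equals it at $x_0$. At $x_*$ it is larger by at most $4^{-K}\kappa\,\gap(x_0)\le\gap(x_0)/8$. A successful round on it therefore gives original gap at most $\gap(x_0)/4$. Keeping the better of $x_0$ and the output halves the gap in expectation.

From now on we assume \eqref{eq:curv}, and we fix layers that satisfy Lemma~\ref{lem:layers}.

\section{Methodology}
Each layer acts on its own copy of the variable. Let $a_{i,j}$ be row $i$ of $A_j$, and let $\ba_i=(a_{i,0},\dots,a_{i,J})\in\R^{\hat d}$ with $\hat d=(J+1)d$. For $X=(X_0,\dots,X_J)\in\R^{\hat d}$ put $\cF(X)=\frac1n\sum_i\phi_i(\ba_i^\top X)$, and write $\nabla_j$ for the gradient in $X_j$. With $x^\uparrow=(x,\dots,x)$ we have $\cF(x^\uparrow)=F(x)$. Let $X_*=x_*^\uparrow$. We measure progress by the convex function
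\[
\cV(W,z)=D_\cF(W,X_*)+\mu\|z-x_*\|^2 .
\]

\noindent\textbf{Input.} A round consists of \emph{phases}. A phase receives a pair $(W_0,z_0)$ and an accuracy unit $\zeta>0$. Dividing the variables by $\sqrt\zeta$ and the objective by $\zeta$ preserves $A$, $\mu$ and \eqref{eq:curv}, and divides $\cV$ by $\zeta$. We therefore describe a phase for $\zeta=1$.

\medskip\noindent\textbf{Frozen losses.} Each loss is first replaced by one whose curvature varies slowly.

\begin{lemma}\label{lem:smooth}
Let $\phi$ satisfy \eqref{eq:curv}. There are a function $\psi$ with Lipschitz derivative and a $1$-Lipschitz function $\delta\ge1$ such that
\[
|\psi-\phi|\le48(K+2),\qquad \frac1{12\,\delta^2}\le\psi''\le\frac{16}{\delta^2}\quad\text{a.e.}
\]
The numbers $\psi'(s)$ and $\delta(s)$ can be computed in $O(K)$ operations.
\end{lemma}

Given an \emph{anchor} $\bar s$, let $r=\eta\delta(\bar s)$ and
\[
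\chi(s)=\bar s+\mathrm{sign}(s-\bar s)\min\{|s-\bar s|,\;2(|s-\bar s|-r)_+\}.
\]
The \emph{frozen loss} $\hat\psi$ is defined by $\hat\psi(\bar s)=\psi(\bar s)$ and $\hat\psi'=\psi'\circ\chi$. It is convex and $32$-smooth, and it is affine on $[\bar s-r,\bar s+r]$.

\begin{lemma}\label{lem:frozen}
For every anchor, $0\le\psi-\hat\psi\le128\eta^2$. For all $s,s'$, we have $|s'-s|/\delta(s)\le1+96D_{\hat\psi}(s',s)$.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proof}. Row $i$ has its own $\psi_i,\delta_i,\bar s_i,r_i$. To \emph{anchor it at $W$} means to set $\bar s_i=\ba_i^\top W$. Put $\hF(X)=\frac1n\sum_i\hat\psi_i(\ba_i^\top X)$. The lemmas give
\begin{equation}\label{eq:close}
|\hF-\cF|\le\Lambda\quad\text{everywhere.}
\end{equation}

\noindent\textbf{Batches and damping.} The rows are kept in batches numbered $0,\dots,J$, and we keep reference points $\bar W^0,\dots,\bar W^J$. Let $h(u)=u^2$ for $|u|\le1$ and $h(u)=2|u|-1$ otherwise. When batch $k$ is created with $m\geq1$ rows, we put $c_i=\Lambda\ba_i/r_i$ for these rows. We draw a list $I$ of $b$ of them, independently and uniformly, and define
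\[
Q_k(V)=\frac{Mm}{nb}\sum_{i\in I}h(c_i^\top V).
\]
This function stays fixed until the batch is dissolved, even if rows leave the batch earlier. If batch $k$ is absent or was created empty, then $Q_k=0$. The algorithm works with the model
\[
G=\hF+Q,\qquad Q=\sum_{l=0}^JQ^l,\qquad Q^l(X)=\sum_{k\ge l}Q_k(X-\bar W^l).
\]
It stores the vectors $q_j=\sum_{l>j}\nabla_jQ^l(\bar W^j)$. A \emph{random level} is an independent draw $\lambda\in\{0,\dots,J\}$ with $\Pr(\lambda\ge j)=2^{-j}$.

\begin{algorithm}[h]
\caption{One phase of LDSG}\label{alg}
\begin{algorithmic}[1]
\STATE $W,\bar W^0,\dots,\bar W^J\leftarrow W_0$; \ $x,u_0,\dots,u_J\leftarrow z_0$; \ anchor all rows at $W_0$; no batch exists
\FOR{$t=1,\dots,T$}
\STATE $\bar g\leftarrow\sum_j(\nabla_j\hF(W)+q_j)$; \ $\hat x\leftarrow x+\sum_j2^{-j-2}(u_j-x)$; \ $z\leftarrow\prox_{\gamma P}(\hat x-\gamma\bar g)$
\STATE draw a level $\lambda'$; \ $Z_j\leftarrow u_j+2^j\mathbf 1_{j\le\lambda'}(z-u_j)$ for all $j$; \ $W^+\leftarrow(1-\theta)W+\theta Z$
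\STATE $u_j\leftarrow x$ for $j\le\lambda'$
\STATE draw a level $\lambda$ and a uniform $U\in(0,1)$
\STATE from each batch $k>\lambda$ evict the rows with $(c_i^\top(W^+-\bar W^{\lambda+1}))^2\ge U$ \ (if $t=1$, all rows count as evicted)\label{ln:evict}
\STATE let $\cB$ consist of the evicted rows and the rows of the batches $k\le\lambda$
\STATE $\tilde g\leftarrow\sum_j\big(\nabla_j\hF(W^+)+q_j+2^j\mathbf 1_{j\le\lambda}(\nabla_jQ(W^+)-q_j)\big)$; \ $x\leftarrow z-\gamma(\tilde g-\bar g)$
\STATE dissolve the batches $k\le\lambda$; anchor the rows of $\cB$ at $W^+$; create batch $\lambda$ from $\cB$
\STATE $\bar W^j\leftarrow W^+$ for $j\le\lambda$; then recompute $q_j$ for $j\le\lambda$; \ $W\leftarrow W^+$; \ record $(W_t,z_t)=(W^+,z)$
\ENDFOR
\RETURN $\frac1T\sum_{t=1}^T(W_{t-1},z_t)$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Main Body.} The gradient of $\hF$ changes only through the rows of $\cB$. The term $Q$ involves $\tO(p)$ rows, and layer $j$ of these rows is read about once in $2^j$ iterations. The objects $\bar W^j$, $Q^j$ and $q_j$ change only when $\lambda\ge j$.

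\medskip\noindent\textbf{Momenta.} The average $W$ provides acceleration. The points $u_j$ are negative momenta for $z$, and they pay for the noise in $Z$. The terms $Q^l$ are negative momenta for $W$. Moving $\bar W^l$ to the current point lowers the value of the model. This decrease pays both for the noise in $\tilde g$ and for re-anchoring.

\section{Convergence Analysis}
\subsection{Strongly Convex Case}
\begin{theorem}\label{thm:main}
Let the losses in \eqref{eq:erm} be convex and $1$-smooth, and let $P$ be $\mu$-strongly convex. Given $x_0$ with $\gap(x_0)\le\epsilon_0$ and $0<\epsilon\le\epsilon_0/2$, LDSG returns $x$ with $\E\,\gap(x)\le\epsilon$ in
\[
\tO\Big(d\big(n+\sqrt{\sigma\kappa}\big)\log\frac{\epsilon_0}\epsilon\Big)
\]
operations. In particular, the bound holds with $\nu$ in place of $\sigma$.
\end{theorem}

For example, let the rows be cyclic shifts of $(1,2^{-\alpha},\dots,d^{-\alpha})$ with arbitrary signs, each shift occurring equally often. This matrix has no zero entry. Proposition~\ref{prop:sigma} gives $\sigma=\tO(1)$ for $\alpha=1$ and $\sigma=\tO(1/d)$ for $\alpha=3/2$. The running time is then nearly linear for $\kappa\le n^2$ and $\kappa\le n^2d$, respectively. The bound for ADSG is nearly linear only up to $\kappa\approx n$, and the least-squares bounds in Table~\ref{tab} only up to $\kappa\approx\max\{nd,n^2/d\}$.

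\subsection{Proof for Strongly Convex Case}\label{sec:proof}
This subsection shows that a phase makes progress and anchors few rows. Section~\ref{sec:impl} counts operations and completes the proof. We begin with the two scalar lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Consider the half-open dyadic intervals $E$ of lengths $2^{-1},1,\dots,2^K$. Let $\omega(E)=|E|\int_E\phi''$, and call $E$ \emph{heavy} if $\omega(E)\ge1$. By \eqref{eq:curv}, no shortest interval is heavy and every longest one is. The parent $E'$ of $E$ satisfies $\omega(E')\ge2\omega(E)$.

Put $g(E)=\min\{1,1/\omega(E)\}$ and $\pi_E=g(E)-g(E')$, where $g(E')=0$ if $|E|=2^K$. Then $\pi_E\ge0$, and $\sum_{E\ni s}\pi_E=1$ for every $s$. The mass $m_E=\pi_E\int_E\phi''$ has three properties:
\begin{itemize}
\item $m_E\le1/|E|$;
\item $m_E\ge1/(2|E|)$ if $E$ is heavy;
\item $m_E=0$ unless $E$ or $E'$ is heavy.
\end{itemize}
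Let $E^*$ be the interval of length $6|E|$ centered at the centroid of $\phi''\mathbf 1_E$. Define
\[
e_E(s)=\int(s-t)_+\Big(\frac{m_E}{6|E|}\mathbf 1_{E^*}(t)-\pi_E\phi''(t)\mathbf 1_E(t)\Big)dt,\qquad \psi=\phi+\sum_Ee_E .
\]
The signed density has zero mass and zero first moment. So $e_E$ vanishes outside $E^*$, and $|e_E|\le6|E|m_E\le6$. A point lies in at most $8$ intervals $E^*$ of each length, which gives the bound on $|\psi-\phi|$. Moreover,
\[
\psi''=\sum_E\frac{m_E}{6|E|}\mathbf 1_{E^*}.
\]

Let $\delta(s)=\min_{E\text{ heavy}}\max\{|E|,\dist(s,E)\}$. This function is $1$-Lipschitz and at least $1$. The minimum is attained at some $E$ with $\dist(s,E)<2|E|$: otherwise pass to the parent, or to the longest interval containing $s$. For this $E$ we have $s\in E^*$, so $\psi''(s)\ge1/(12|E|^2)\ge1/(12\delta(s)^2)$.

Conversely, $m_E>0$ and $s\in E^*$ imply $\delta(s)\le3|E|$. Summing $8/(6|E|^2)$ over the dyadic lengths $|E|\ge\delta(s)/3$ gives $\psi''(s)\le16/\delta(s)^2$.

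Only $O(K)$ intervals matter at a given $s$. All the integrals needed for $\psi'$ and $\delta$ follow from $\int\phi''=\phi'$ and $\int t\phi''=t\phi'-\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
The difference $\psi'(t)-\hat\psi'(t)$ has the sign of $t-\bar s$, and it vanishes for $|t-\bar s|\ge2r$. For $|t-\bar s|\le2r$ we have $\delta(t)\ge\delta(\bar s)/2$ and $|\chi(t)-t|\le r$. Integration gives $0\le\psi-\hat\psi\le2r\cdot64r/\delta(\bar s)^2=128\eta^2$. The same facts show that $|\chi(t)-t|\le2\eta\delta(t)$ for all $t$.

Write $\delta=\delta(s)$. On $[s,s+\delta]$ we have $\delta(\cdot)\le2\delta$, and hence $\psi''\ge1/(48\delta^2)$. The interval $[\chi(s),\chi(s+\delta)]$ contains $[s+\delta/6,s+2\delta/3]$. Therefore $\hat\psi'(s+\delta)-\hat\psi'(s)\ge1/(96\delta)$. It follows that $D_{\hat\psi}(s',s)\ge(s'-s-\delta)/(96\delta)$ for $s'\ge s$. The case $s'<s$ is symmetric.
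\end{proof}

The next lemma says that a uniform sample detects the movement of almost all rows of a batch, in every direction at once. Part (a) follows the iterated covering approach to Huber sparsification \cite{jlls}, with perceptron-type covers as in \cite{zhang}. It also uses the following result \cite[Lemma~1]{cohen}. For any $m\times\hat d$ matrix and any $\tau>0$, one can multiply the rows by weights in $[0,1]$, at most $\hat d/\tau$ of them different from $1$, so that all leverage scores become at most $\tau$.

\begin{lemma}\label{lem:sample}
Let batch $k$ be created with $m$ rows. It has a \emph{core}, containing all but at most $m/\Lambda$ of these rows, such that with probability at least $1-2e^{-\Lambda}$ over $I$:
\begin{enumerate}
\item[\textup{(a)}] $\sum_{i\in\mathrm{core}}\min\{1,(c_i^\top V)^2\}\le\frac{\Lambda n}MQ_k(V)$ for all $V\in\R^{\hat d}$;
\item[\textup{(b)}] $\big\|\frac m{nb}\sum_{i\in I}a_{i,j}a_{i,j}^\top\big\|\le\Lambda4^{-j}S^2$ for all $j$.
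\end{enumerate}
\end{lemma}
\begin{proof}
In (b), each summand and the mean of the sum have norm at most $\nn{A_j}^2$, because $b\ge d$. By the Chernoff bound, (b) fails with probability at most $e^{-\Lambda}$.

For (a), reweight the rows $c_i$ with $\tau=\Lambda\hat d/m$. The core is the set of rows of weight $1$. Let $\mathcal U\subseteq\R^m$ be the column space of the reweighted matrix. Its orthogonal projection $\Pi$ satisfies $\Pi_{ii}\le\tau$. Put $H(u)=\sum_ih(u_i)$ and $\hat H(u)=\frac mb\sum_{i\in I}h(u_i)$. Since the weights are at most $1$, it suffices to show that $\sum_i\min\{1,u_i^2\}\le\Lambda\hat H(u)$ on $\mathcal U$. This follows from
\begin{equation}\label{eq:shell}
\hat H(u)\ge2f/\Lambda\quad\text{whenever $u\in\mathcal U$ and $H(u)=f$ is a power of two in $[1,m]$.}
\end{equation}
Indeed, if $0<H(u)<1$, scale $u$ up until $H=1$. The coordinates stay in $[-1,1]$, so both sides scale quadratically. If $H(u)\ge1$, scale $u$ down until $H$ equals the largest admissible $f\le H(u)$, and use $\min\{H(u),m\}\le2f$.

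\emph{Covering.} The ratio $h(t)/t^2$ is non-increasing, so
\begin{equation}\label{eq:l2}
\|u\|_\infty\le t\quad\Longrightarrow\quad\|u\|^2\le t^2H(u)/h(t).
\end{equation}
Together with $\|u\|_\infty^2\le\tau\|u\|^2$, this gives $h(\|u\|_\infty)\le\tau H(u)$ on $\mathcal U$.

Let $\mathcal K=\{u\in\mathcal U:H(u)\le f\}$. Differences of points of $\mathcal K$ have $H\le4f$. Take a subset of $\mathcal K$ of $\ell_\infty$-diameter at most $2t$, and translate one of its points to the origin. By \eqref{eq:l2} and $h(2t)\ge2h(t)$, its points then satisfy $\|u\|^2\le8t^2f/h(t)$.

While some $|u_i|>t/2$, subtract $\mathrm{sign}(u_i)\frac t{2\tau}\Pi e_i$ from $u$. Each step lowers $\|u\|^2$ by at least $t^2/(4\tau)$, so there are at most $32\tau f/h(t)$ steps. Points with the same sequence of steps are within $\ell_\infty$-distance $t$ of each other. The subset thus splits into at most $(2m+1)^{32\tau f/h(t)}$ parts of diameter at most $t$.

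The set $\mathcal K$ is bounded, so we may start from a large power of two and halve repeatedly. For each power of two $t$ this partitions $\mathcal K$ into at most $(2m+1)^{64Y}\le e^{\Lambda Y}$ cells of diameter at most $t$, where $Y=\tau f/h(t)$.

\emph{Union bound.} Let $H(u)=f$. Coordinates smaller than $1/(2\sqrt m)$ contribute at most $f/4$ to $H(u)$, and none exceeds $m$. Hence for one of $\iota=O(\log2m)$ powers of two $t$, the coordinates with $2t\le|u_i|<4t$ contribute at least $f/(4\iota)$. Since $h(4t)\le16h(t)$, there are at least $f/(64\iota h(t))$ such coordinates. For this $t$ we have $Y\ge1$, because $h(t)\le h(\|u\|_\infty)\le\tau f$.

Associate with each cell the set of indices $i$ such that $|u_i'|\ge t$ for all $u'$ in the cell. For the cell of $u$, this set has size at least $f/(64\iota h(t))$. The list $I$ hits any fixed set of at least that size at least $bY/(64\iota\tau m)\ge8\Lambda^2Y$ times in expectation. It achieves less than half the expected number with probability at most $e^{-\Lambda^2Y}$.

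Take a union bound over all cells and over the at most $\Lambda^2$ pairs $(f,t)$ with $Y\ge1$. With probability at least $1-e^{-\Lambda}$, every $u$ as in \eqref{eq:shell} satisfies $\hat H(u)\ge f/(128\iota)\ge2f/\Lambda$.
\end{proof}

In the \emph{ideal} algorithm, every list $I$ is drawn conditionally on (a) and (b). This at most doubles the expectation of a nonnegative function of $I$. The rest of this subsection concerns the ideal algorithm.

For one iteration, with $G$, $\hF$ and $Q$ denoting the model at its start, define
\begin{gather*}
\Gamma(X)=G(X)-\cF(X_*)-\langle\nabla\cF(X_*),X-X_*\rangle,\qquad
\Phi=\frac\mu2\Big(\|x-x_*\|^2+\frac14\sum_j\|u_j-x_*\|^2\Big),\\
R=\sum_l2^{-l}Q^l(W^+),\qquad D_*=D_{\hF}(X_*,W^+).
\end{gather*}
A superscript $+$ marks values at the end of the iteration.

\begin{lemma}\label{lem:step}
Conditionally on the state at the start of an iteration,
\[
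\E[\Gamma^+(W^+)+\Phi^+]\le(1-\theta)\Gamma(W)+\Phi-\theta\mu\|z-x_*\|^2+\theta\Lambda+\theta Q(X_*)
+\E\Big[\frac{128\eta^2|\cB|}n-\theta D_*-\frac78R\Big].
\]
\end{lemma}
\begin{proof}
\emph{Step 1: gradient bounds.} Put $\bar L=\Lambda^{10}S^2$, so that $\theta^2\bar L\le\mu/\Lambda^2$. Put $D=D_G(W,W^+)$. Lemma~\ref{lem:layers}(a) and the $32$-smoothness of $\hat\psi_i$ give
\[
\|\nabla_j\hF(X)-\nabla_j\hF(X')\|^2\le64\cdot4^{-j}S^2D_{\hF}(X,X').
\]
Next, $|h'(u)-h'(u')|^2\le16\min\{D_h(u,u'),h(u-u')\}$. Using $r_i\ge\eta$, Lemma~\ref{lem:sample}(b) and $M\Lambda^3/\eta^2=\Lambda^6$, we get
\begin{equation}\label{eq:Qgrad}
\|\nabla_jQ_k(V)-\nabla_jQ_k(V')\|^2\le16\Lambda^64^{-j}S^2\min\{D_{Q_k}(V,V'),\,Q_k(V-V')\}.
\end{equation}
Since $Q$ has at most $(J+1)^2$ terms, the triangle inequality yields
\begin{equation}\label{eq:coco}
\|\nabla_jG(W^+)-\nabla_jG(W)\|^2\le4^{-j}\bar LD,\qquad \|\nabla_j\hF(W^+)-\nabla_j\hF(W)\|^2\le4^{-j}\bar LD .
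\end{equation}
Because $\nabla Q_k(0)=0$, we also have
\[
\nabla_jQ(W^+)-q_j=\sum_{l\le k}\big[\nabla_jQ_k(W^+-\bar W^l)-\nabla_jQ_k(\bar W^{\min\{l,j\}}-\bar W^l)\big].
\]
Here $Q_k(W^+-\bar W^{\min\{l,j\}})\le2^jR$. So \eqref{eq:Qgrad} gives
\begin{equation}\label{eq:stale}
\|\nabla_jQ(W^+)-q_j\|^2\le2^{-j}\bar LR .
\end{equation}

\emph{Step 2: the update of $W$.} From $W^+=(1-\theta)W+\theta Z$ we have the identity
\[
\Gamma(W^+)=(1-\theta)(\Gamma(W)-D)+\theta\big(\Gamma(X_*)-D_G(X_*,W^+)\big)+\theta\langle\nabla\Gamma(W^+),Z-X_*\rangle .
\]
By \eqref{eq:close}, $\Gamma(X_*)\le\Lambda+Q(X_*)$. Also $D_G(X_*,W^+)\ge D_*$.

Split $Z-X_*=(Z-z^\uparrow)+(z^\uparrow-X_*)$, and put $\Xi=\sum_j2^{-j}\|z-u_j\|^2$. We have $\E Z_j=z$ and $\E\|Z_j-z\|^2\le2^j\|z-u_j\|^2$. By \eqref{eq:coco} and Young's inequality,
\[
\theta\,\E\langle\nabla\Gamma(W^+),Z-z^\uparrow\rangle
=\theta\sum_j\E\langle\nabla_jG(W^+)-\nabla_jG(W),Z_j-z\rangle
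\le\tfrac14\E D+(J+1)\theta^2\bar L\,\Xi .
\]
The last coefficient is at most $\mu/8$. Let $g_*=\nabla F(x_*)=\sum_j\nabla_j\cF(X_*)$. Given $\lambda'$, the mean of $\tilde g$ is $\sum_j\nabla_jG(W^+)$. Hence
\begin{equation}\label{eq:Wside}
\E\Gamma(W^+)\le(1-\theta)\Gamma(W)+\theta\big(\Lambda+Q(X_*)-\E D_*\big)-\tfrac12\E D+\tfrac\mu8\Xi+\theta\,\E\langle\tilde g-g_*,z-x_*\rangle .
\end{equation}

\emph{Step 3: the update of $x$.} We have $(\hat x-z)/\gamma-\bar g\in\partial P(z)$ and $-g_*\in\partial P(x_*)$. Apply strong monotonicity of $\partial P$, and expand $\|x^+-x_*\|^2$ using $x^+=z-\gamma(\tilde g-\bar g)$. This gives
\[
2\gamma\langle\tilde g-g_*,z-x_*\rangle\le\|\hat x-x_*\|^2-\|\hat x-z\|^2-\|x^+-x_*\|^2-2\theta\|z-x_*\|^2+\gamma^2\|\tilde g-\bar g\|^2 .
\]
The expression $\|\hat x-x_*\|^2-\|\hat x-z\|^2$ is affine in $\hat x$, and $\hat x$ is a convex combination of $x$ and the $u_j$. The expression is therefore at most
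\[
\|x-x_*\|^2+\tfrac14\sum_j2^{-j}\big(\|u_j-x_*\|^2-\|x-x_*\|^2\big)-\tfrac14\Xi .
\]
The $j$th summand equals $\|u_j-x_*\|^2-\E\|u_j^+-x_*\|^2$. By \eqref{eq:coco} and \eqref{eq:stale},
\[
\E\|\tilde g-\bar g\|^2\le2(J+1)^2\bar L\,\E(D+R).
\]
Multiplying by $\mu/2$, we obtain
\begin{equation}\label{eq:xside}
\theta\,\E\langle\tilde g-g_*,z-x_*\rangle\le\Phi-\E\Phi^+-\theta\mu\|z-x_*\|^2-\tfrac\mu8\Xi+\tfrac18\E(D+R).
\end{equation}

\emph{Step 4: the update of the model.} By Lemma~\ref{lem:frozen}, re-anchoring raises $\hF(W^+)$ by at most $128\eta^2|\cB|/n$. The terms $Q^l(W^+)$ with $l\le\lambda$ become zero, and the others are unchanged. Since $\lambda$ is independent of $W^+$, the expected decrease of $Q(W^+)$ is $\E R$. Adding these changes to \eqref{eq:Wside} and \eqref{eq:xside} proves the lemma.
\end{proof}

Let $\mathsf R,\mathsf D,\mathsf Q,\mathsf N$ be the expected sums, over one phase, of $R$, $D_*$, $Q(X_*)$ and $|\cB|$. The next lemma bounds the two harmful terms of Lemma~\ref{lem:step} by the two helpful ones.

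\begin{lemma}\label{lem:amort}
We have $\theta\mathsf Q\le\theta T+\theta\mathsf D+\frac14\mathsf R$ and $\mathsf N\le\Lambda^5n+\Lambda^2n\mathsf R/M$.
\end{lemma}
\begin{proof}
\emph{First bound.} The function $h$ is even and satisfies $h(v_1+v_2+v_3)\le3\sum_ih(v_i)$. Writing
$X_*-\bar W^l=(X_*-\bar W^k)+(\bar W^k-W)+(W-\bar W^l)$ gives
\begin{equation}\label{eq:split}
Q(X_*)\le3(J+1)\sum_kQ_k(X_*-\bar W^k)+3(J+2)\,Q(W).
\end{equation}
In the first iteration $Q(W)=0$. In later iterations, Step 4 above shows that $Q(W)$ is at most $2^J$ times the previous value of $R$. Since $\theta2^J\le\Lambda^{-2}$, the last term of \eqref{eq:split} contributes at most $\mathsf R/4$ to $\theta\mathsf Q$.

While batch $k$ exists, $\bar W^k$ is the point at which it was created. So $Q_k(X_*-\bar W^k)$ is constant during its life. Suppose that the current iteration creates batch $k$. By $h(v)\le2|v|$ and Lemma~\ref{lem:frozen}, applied to the old frozen losses, the mean of this constant over $I$ is at most
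\[
\frac{4M\Lambda}{\eta n}\sum_{i=1}^n\frac{|\ba_i^\top(X_*-W^+)|}{\delta_i(\ba_i^\top W^+)}\le4\Lambda^{-2}(1+96D_*).
\]
The lifetime of the batch depends only on later levels and has mean at most $2^k$. The event $\lambda=k$ has probability at most $2^{-k}$ and is independent of $D_*$. Summing over $k$, each iteration contributes at most
\[
12(J+1)^2\Lambda^{-2}\,\E(1+96D_*)\le\E(1+D_*)
\]
to the expected total of the first term of \eqref{eq:split}. This proves the first bound.

\emph{Second bound.} Let $\mathsf E$ be the expected number of evictions. Give a row in batch $k$ the potential $2(J-k)$, and give all rows potential $0$ at the start.

A row in batch $k<J$ is re-anchored by dissolution with probability $2^{-k}$. It moves to a higher batch with probability $2^{-k-1}$, and then its potential drops by at least $2$. So these anchorings are paid for in expectation. A row in batch $J$ is re-anchored by dissolution with probability $2^{-J}$. An eviction causes one anchoring and adds at most $2J$ to the potential. Hence
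\[
\mathsf N\le(2J+1)\mathsf E+nT2^{-J}.
\]

The first iteration has $n$ evictions. A row leaves a given batch at most once, so the rows outside the cores account for at most $\mathsf N/\Lambda$ evictions in expectation.

For $1\le l\le J$, the event $\lambda=l-1$ has probability $2^{-l}$. On this event, a row of a batch $k\ge l$ is evicted with probability $\min\{1,(c_i^\top(W^+-\bar W^l))^2\}$. By Lemma~\ref{lem:sample}(a), an iteration therefore evicts at most $\Lambda n\,\E R/M$ core rows in expectation. Thus
\[
\mathsf E\le n+\mathsf N/\Lambda+\Lambda n\mathsf R/M .
\]
Combine the last two displays, using $2(2J+1)\le\Lambda$ and $T2^{-J}\le4\Lambda^4$.
\end{proof}

\begin{proposition}\label{prop:phase}
Let $\cV_0=\cV(W_0,z_0)$. The output of an ideal phase with unit $\zeta$ satisfies $\E\cV\le\cV_0/4+3\Lambda\zeta$. Moreover $\mathsf N=\tO(n(1+\cV_0/\zeta))$.
\end{proposition}
\begin{proof}
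Take $\zeta=1$. By \eqref{eq:close}, we always have $\Gamma(W)\ge D_\cF(W,X_*)-\Lambda$. Initially $\Gamma(W_0)+\Phi\le\Lambda\cV_0+\Lambda$. Summing Lemma~\ref{lem:step} over the phase gives
\[
\theta\sum_{t=1}^T\E\cV(W_{t-1},z_t)+\theta\mathsf D+\tfrac78\mathsf R\le\Lambda\cV_0+2\Lambda+2\Lambda\theta T+\theta\mathsf Q+128\eta^2\mathsf N/n .
\]
By Lemma~\ref{lem:amort} and $\eta^2/M=\Lambda^{-3}$, the last term is at most $1+\mathsf R/4$. Inserting also the bound on $\theta\mathsf Q$, we get
\[
\theta\sum_{t=1}^T\E\cV(W_{t-1},z_t)+\tfrac38\mathsf R\le\Lambda\cV_0+3\Lambda\theta T .
\]
Now $\Lambda^2\le\theta T\le2\Lambda^2$. The first claim follows from the convexity of $\cV$. The second follows from $\mathsf R=\tO(1+\cV_0)$ and Lemma~\ref{lem:amort}.
\end{proof}

\subsection{Solving General Convex and Non-smooth Problems}
\begin{corollary}
Let $\|x_0-x_*\|\le R_0$. Up to logarithmic factors, expected gap $\epsilon$ is reached in
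\begin{enumerate}
\item $d\,(n+R_0\sqrt{\sigma L/\epsilon})$ operations, if the losses are $1$-smooth and $P$ is only convex;
\item $d\,(n+G_0\sqrt{\sigma L/(\mu\epsilon)})$ operations, if the losses are $G_0$-Lipschitz and $P$ is $\mu$-strongly convex;
\item $d\,(n+G_0R_0\sqrt{\sigma L}/\epsilon)$ operations, if the losses are $G_0$-Lipschitz and $P$ is only convex.
\end{enumerate}
\end{corollary}
\begin{proof}
If $P$ is only convex, add $\frac\epsilon{2R_0^2}\|x-x_0\|^2$ to it. If a loss is $G_0$-Lipschitz, interpolate it linearly on a grid of mesh $\epsilon/G_0$, and average the interpolant over a centered window of that length. The result is convex, is $2G_0^2/\epsilon$-smooth, lies within $2\epsilon$ of the loss, and is computed from three of its values. Each modification changes gaps by $O(\epsilon)$ in the required direction. Rescaling $A$ restores $1$-smoothness and does not change $\sigma$. Apply Theorem~\ref{thm:main}.
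\end{proof}

These are the three corollaries of \cite{adsg} with $\sigma$ in place of $n$ under the square root. A few large rows do not spoil the bound either.

\begin{corollary}
Theorem~\ref{thm:main} holds with $\sigma\kappa$ replaced by $L_1/\mu$, where $L_1=\frac1n\sum_i\|a_i\|_1^2$.
\end{corollary}
\begin{proof}
Let $k_i=\max\{1,\lceil\|a_i\|_1^2/L_1\rceil\}$. Replace row $i$ by $k_i$ copies of $a_i/\sqrt{k_i}$, each with the $1$-smooth loss $\phi_i(\sqrt{k_i}\,s)/k_i$. There are now at most $2n$ rows, each of squared $\ell_1$-norm at most $L_1$. Renormalizing the average scales the objective by a factor in $[1/2,1]$. Apply Proposition~\ref{prop:sigma}(i).
\end{proof}

\section{Efficient Implementation}\label{sec:impl}
\subsection{Maintaining the Gradients}
\begin{proposition}\label{prop:inv}
After every iteration, $|\ba_i^\top W-\bar s_i|\le r_i$ for all rows.
\end{proposition}
\begin{proof}
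We claim that a row in batch $k$ satisfies $|c_i^\top(\bar W^l-\bar W^{l+1})|\le1$ for all $l<k$. When the batch is created, these differences vanish. An iteration with $\lambda<k$ makes them zero for $l<\lambda$ and leaves them unchanged for $l>\lambda$. For $l=\lambda$, line~\ref{ln:evict} evicts every row that would violate the claim.

Since $\bar W^0=W$ and $\ba_i^\top\bar W^k=\bar s_i$, summing over $l$ gives $|\ba_i^\top W-\bar s_i|\le Jr_i/\Lambda\le r_i$.
\end{proof}

Thus $\sum_j\nabla_j\hF(W)=\frac1n\sum_i\psi_i'(\bar s_i)a_i$, and we store this vector. By the proposition, only rows of $\cB$ can have different derivatives at $W$ and $W^+$. Computing $\sum_j\nabla_j\hF(W^+)$ and updating the stored vector therefore cost $\tO(d(1+|\cB|))$.

The lists $I$ of all batches contain $\tO(p)$ distinct rows. For each such row we store the scalars $\ba_i^\top W$, $\ba_i^\top\bar W^l$ and $a_{i,j}^\top u_j$ for all $l$ and $j$. Initializing them for a new batch costs $\tO(d(1+|\cB|))$.

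Updating these scalars requires only the products $a_{i,j}^\top z$ and $a_{i,j}^\top x$ for $j\le\lambda'$. Given the scalars, $\nabla_jQ(W^+)$ and the new $q_j$ are known linear combinations of the sampled vectors $a_{i,j}$. They are needed only for $j\le\lambda$.

So layer $j$ is read with probability at most $2^{1-j}$ in each iteration. By Lemma~\ref{lem:layers}(b), reading it costs $\tO(2^jd)$ if $j<J$. Reading layer $J$ costs $\tO(nd)$. The expected cost per iteration is $\tO(d+2^{-J}nd)$.

\subsection{Finding the Evicted Rows}
When a batch is created, build a balanced binary tree on its rows, and draw independent vectors $\xi_i\sim N(0,\Lambda^{-1}I_\Lambda)$. A node $v$ stores $K_v=\sum_i\xi_ic_i^\top$, summed over the rows below $v$ that are still in the batch. Building the tree costs $\tO(d)$ per row, and so does deleting a row.

For line~\ref{ln:evict}, put $V=W^+-\bar W^{\lambda+1}$. Starting at the root, descend from $v$ whenever $\|K_vV\|^2\ge U/2$, and test the leaves exactly. Let $y_v=\sum_i(c_i^\top V)^2$, summed over the same rows as $K_v$. Call the sketch \emph{accurate} if $y_v/2\le\|K_vV\|^2\le2y_v$ at all nodes.

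An accurate sketch finds exactly the rows to be evicted, and it descends only from nodes with $4y_v\ge U$. At each depth, the expected number of such nodes over $U$ is
\[
\sum_v\min\{1,4y_v\}\le4\sum_i\min\{1,(c_i^\top V)^2\},
\]
which is four times the expected number of evictions. The searches of a phase therefore cost $\tO(d(T+\mathsf N))$ in expectation.

The trajectory of the ideal algorithm is defined without the $\xi_i$, so it is independent of them. Given that trajectory, $\|K_vV\|^2$ is distributed as $y_v\chi_\Lambda^2/\Lambda$. It is inaccurate with probability at most $2e^{-\Lambda/16}$.

Now couple the lists $I$ of the real and ideal algorithms. Take a union bound over the lists, nodes and iterations of at most $\Lambda$ phases. With probability at least $0.99$, all lists coincide and all sketches are accurate. On this event the two algorithms have the same trajectory.

\subsection{Overall Computational Complexity}
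\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:red}, it suffices to perform one round in $\tO(d(n+\sqrt{\sigma\kappa}))$ operations.

Under \eqref{eq:curv}, $F$ is $2L$-smooth. Let $\mathcal T(x)=\prox_{P/(2L)}(x-\nabla F(x)/(2L))$. This map is a contraction with ratio $2\kappa/(2\kappa+1)$ and fixed point $x_*$. It also satisfies the usual inequality
\[
F^P(\mathcal Tx)\le F^P(y)+L\|y-x\|^2-L\|y-\mathcal Tx\|^2\qquad\text{for all }x,y.
\]
Consequently,
\[
\|x_0-x_*\|\le3\kappa\|x_0-\mathcal Tx_0\|,\qquad L\|x_0-\mathcal Tx_0\|^2\le\gap(x_0),\qquad \gap(\mathcal Tz)\le\kappa\cV(W,z).
\]
Compute $\Delta=18\kappa^2L\|x_0-\mathcal Tx_0\|^2$. If $\Delta=0$, then $x_0$ is optimal. In any case,
\[
\cV(x_0^\uparrow,x_0)\le2L\|x_0-x_*\|^2\le\Delta\le18\kappa^2\gap(x_0).
\]

Draw the layers. Starting from $(x_0^\uparrow,x_0)$, run phases $e=0,1,\dots$ with units $\zeta_e=2^{-e}\Delta/(12\Lambda)$. By Proposition~\ref{prop:phase} and induction, the ideal algorithm enters phase $e$ with $\E\cV\le2^{-e}\Delta$. After $\lceil\log_2(1440\kappa^3)\rceil$ phases, return $\mathcal Tz$. Then $\E\,\gap(\mathcal Tz)\le\gap(x_0)/80$. So the gap exceeds $\gap(x_0)/8$ with probability at most $0.1$.

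Since $\E\cV/\zeta_e\le12\Lambda$, each phase anchors $\tO(n)$ rows in expectation. By the two previous subsections, its expected cost is
\[
\tO\big(Td+T2^{-J}nd+nd\big)=\tO\big(d(n+\sqrt{\sigma\kappa})\big).
\]
Abort the round, returning $x_0$, if it exceeds ten times the resulting bound on its expected cost.

The round can fail through the layers, the coupling, the accuracy or the time limit. These probabilities total at most $0.01+0.01+0.1+0.1<1/4$. Hence $\lceil\log_2(\epsilon_0/\epsilon)\rceil$ rounds give expected gap at most $\epsilon$.
\end{proof}

\section{Conclusion}
For ERM with linear predictors, the term $d\sqrt{n\kappa}$ in the complexity of ADSG can be replaced by $\tO(d\sqrt{\sigma\kappa})$, where $\sigma$ is at most the numerical sparsity of the samples. The result is theoretical: the polylogarithmic factors are large, we report no experiments, and we prove no matching lower bound. We do not know whether the term $nd$ can be replaced by the number of nonzero entries of $A$.

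\end{document}
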